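# Sharp bounds for the approximate global optimization of Increasing Positively Homogeneous functions on the unit simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

Sultanova proved that global optimization of Increasing Positively Homogeneous (IPH) functions on the unit simplex is NP-hard, and that it remains so for approximations whose accuracy is part of the input. We determine how the cost of this problem depends on the number of variables $n$ and the approximation ratio $r$, for $1<r<n$. Put $b=r/(r-1)$.

For continuous IPH functions given by their values, the optimal number of evaluations by a randomized algorithm is $\Theta(n+b^{n-1})$ for minimization and $\Theta(b^{n-1})$ for maximization, with absolute constants.

For IPH functions given explicitly by circuits of minima and maxima, both problems are equivalent to Boolean circuit satisfiability with $n\log_2 b\pm O(\log nb)$ inputs. The reductions are randomized and take time polynomial in $n$, $b$ and the size of the instance. Hence, for fixed rational $r$, the base $r/(r-1)$ of the running time can be lowered if and only if the base $2$ can be lowered for randomized circuit satisfiability.

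## 1 Introduction

### 1.1 Global optimization problem for IPH functions

Global optimization is practical only when the objective function has some structure. In monotonic analysis [11] this structure comes from the coordinatewise order, and the basic objects are the IPH functions. Their optimization over the simplex
$$\Delta=\{x\in\mathbb R^n_+ : x_1+\dots+x_n=1\}$$
is the problem addressed by the cutting angle method of Bagirov and Rubinov [1].

Sultanova [12, Theorems 4.3.3 and 4.4.8] showed that this problem and its $\varepsilon$-approximation are NP-hard. The reduction starts from the subset sum problem, and $\varepsilon$ is exponentially small in the length of the instance. It therefore does not tell us how much work is needed for a prescribed ratio, such as $2$ or $\sqrt n$. That question is the subject of this paper.

### 1.2 Earlier results

Hardness for large ratios can be imported from discrete optimization. For a graph with edge set $E$ and independence number $\alpha$, the IPH function
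$$f(x)=\max\Big\{\max_i x_i,\ n\max_{ij\in E}\min(x_i,x_j)\Big\}$$
satisfies $\alpha\le 1/\min_\Delta f\le\alpha+1$. By Zuckerman's theorem [15], minimization within $n^{1-\varepsilon}$ is thus NP-hard. The discrete counterpart of maximization is the search for a satisfying assignment of least weight for a monotone circuit. Its inapproximability was studied by Umans [13] and Marx [8], among others. These results do not determine the exponent of the running time.

The closest sharp result is that of Esmer, Kulik, Marx, Neuen and Sharma [7]. They consider a monotone family of subsets of an $n$-element set, given by a membership oracle. Approximating the size of its smallest member within a fixed ratio $r$ takes $(1+(r-1)^{r-1}/r^r)^{n+o(n)}$ queries. At $r=2$ this base is $1.25$, whereas the base for the continuous problem turns out to be $2$.

Upper bounds are related to coverings. Chiba, Kuno and Sano [3] treat monotonic optimization on the simplex by discretization. Compton et al. [5] show that $2^{O(n)}$ points of a compact convex subset of $\mathbb R^n_+$ dominate all of its points up to a constant factor. Chen, He and Wu [2, Remark 2.8] find the exponential rate for covering a simplex by homothetic copies of a fixed ratio greater than $1/2$. In our language this gives $b^{n+o(n)}$ evaluations for minimization with fixed $r>2$.

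### 1.3 Results and structure of the paper

Throughout, $n\ge2$, $1<r<n$, logarithms are binary, and
$$\mu=\frac1r,\qquad \lambda=1-\frac1r,\qquad b=\frac1\lambda=\frac r{r-1}.$$
We prove the following.

1. For continuous IPH functions, the optimal number of evaluations for a randomized $r$-approximation is $\Theta(n+b^{n-1})$ for the minimum and $\Theta(b^{n-1})$ for the maximum. The constants depend on neither $n$ nor $r$ (Theorem 4.1.1).
2. For rational $r$, satisfiability of Boolean circuits with up to $(n-2)\log b-3\log n-27$ inputs reduces to $r$-approximation of the minimum, and also of the maximum, of an explicit min-max circuit. The reduction is randomized and polynomial in $n$, $b$ and the input size (Theorem 4.4.1).
3. Conversely, both problems for min-max circuits reduce in randomized polynomial time to satisfiability questions with $\lceil(n-1)\log b\rceil+15$ inputs (Theorem 4.4.2).

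None of these theorems uses a complexity hypothesis. In particular, we do not use the Exponential Time Hypothesis, whose refutation has been announced (see [9]).

Section 2 fixes the models of computation. Section 3 contains the facts about IPH functions and random points of the simplex. Section 4 proves the main theorems, and Section 5 concludes.

## 2 Approximation and circuit satisfiability

### 2.1 Approximation algorithms

**Definition 2.1.1.** Let $f$ be continuous and nonnegative on $\Delta$. A number $v$ is an *$r$-approximation of the minimum* if $\min_\Delta f\le v\le r\min_\Delta f$. It is an *$r$-approximation of the maximum* if $r^{-1}\max_\Delta f\le v\le\max_\Delta f$.

After rescaling $v$, the two-sided $\varepsilon$-approximation of [12] is the case $r=(1+\varepsilon)^2$. A randomized algorithm must answer correctly with probability at least $2/3$ on every instance.

### 2.2 Circuit satisfiability

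The problem Circuit-SAT asks whether a given Boolean circuit $\varphi$ with $N$ inputs takes the value $1$. A circuit is *monotone* if it uses only AND and OR gates. We identify a subset $T$ of the inputs with its indicator vector.

**Definition 2.2.1.** Let $\gamma\in[0,1]$ be the infimum of those $t\ge0$ for which Circuit-SAT has a randomized algorithm with running time $2^{tN}$ times a polynomial in the size of $\varphi$.

We shall use pairwise independent sampling, as in [4]. The values of a uniformly random affine map over $\mathbb F_2$ at distinct points are uniform and pairwise independent. By Chebyshev's inequality, for $K$ pairwise independent events of probability $q>0$ each,
$$\mathbb P(\text{none of the events occurs})\le\frac1{Kq}. \tag{2.1}$$

## 3 IPH functions and random points of the simplex

We write $[n]=\{1,\dots,n\}$, $|x|=\sum_i x_i$ and $x(F)=\sum_{i\in F}x_i$. The cardinality of $F$ is $\#F$, and $e_1,\dots,e_n$ are the vertices of $\Delta$. Inequalities between vectors are coordinatewise.

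### 3.1 IPH functions and their properties

**Definition 3.1.1.** A function $f:\mathbb R^n_+\to\mathbb R_+$ is *IPH* if $x\le y$ implies $f(x)\le f(y)$, and $f(tx)=tf(x)$ for $t>0$. All IPH functions below are continuous on the closed cone $\mathbb R^n_+$.

**Definition 3.1.2.** A *min-max circuit* is a finite sequence of functions. Each is either $ax_i$ with $a$ a positive rational, or the minimum or maximum of two earlier functions. The circuit represents its last function. Its *size* is $n$ plus the length of its binary description.

Every min-max circuit represents a piecewise linear IPH function. Examples are the min-functions $\min_i x_i/l_i$ of [11, 12] with rational $l$, and their finite maxima.

For every IPH function,
$$y\le rx\quad\Longrightarrow\quad f(y)\le rf(x). \tag{3.1}$$
Each $x\in\Delta$ satisfies $e_i\le nx$ for some $i$, and $x\le n(1/n,\dots,1/n)$. So the best vertex approximates the minimum within $n$, and the barycentre does the same for the maximum. This is why we assume $r<n$.

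For $x\in\Delta$ we have $\{y\in\Delta: x\le ry\}=\mu x+\lambda\Delta$. Hence
$$\mathbb P(x\le ry)=\lambda^{n-1}\qquad\text{for $y$ uniform on }\Delta. \tag{3.2}$$
The opposite domination, $y\le rx$, requires a different distribution.

### 3.2 Points on a random face

**Definition 3.2.1.** Choose $J\subseteq[n]$ by including each index independently with probability $\mu$. Let $Y$ be uniform on the face $\Delta_J=\operatorname{conv}\{e_i:i\in J\}$, with $Y=e_1$ if $J$ is empty. We call $(J,Y)$ a *sparse sample* with parameter $r$.

Fix $x\in\Delta$. Let $E_1,\dots,E_n$ be independent exponential variables of mean $1$, and put
$$Z_i(s)=\max\{x_i-E_i/s,\,0\},\qquad s>0.$$
Almost surely $|Z(s)|$ is continuous, vanishes for small $s$, increases strictly once it is positive, and tends to $1$. So there is a unique $S$ with $|Z(S)|=\mu$. Let $I$ be the support of $Z(S)$, and let
$$D=x(I)-\mu=\frac1S\sum_{i\in I}E_i\in(0,\lambda].$$

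**Lemma 3.2.2.** *Given $I$, the variable $\lambda S$ has the gamma distribution with shape $\#I$ and scale $1$. Moreover, for every integer $p\ge2$,*
$$\mathbb P(\#J\ge p,\ Y\le rx)=\mu\lambda^n\,\mathbb E\left[\frac{\mathbf 1\{\#I\ge p\}}{D}\right]. \tag{3.3}$$

*Proof.* Fix a set $F$ of size $q\ge1$ with $d=x(F)-\mu>0$. Up to a null set, the event $I=F$ is parametrized by
$$E_i=s(x_i-z_i)\quad(i\in F),\qquad E_i\ge sx_i\quad(i\notin F),$$
where $s>0$, $0<z_i<x_i$ and $\sum_{i\in F}z_i=\mu$. Here $s=S$.

Use $s$ and $q-1$ of the $z_i$ as coordinates. Since $\sum_{i\in F}E_i=sd$, the Jacobian of the map to $(E_i)_{i\in F}$ has absolute value $ds^{q-1}$. The density of $(s,z)$ on the event $I=F$ is therefore
$$ds^{q-1}e^{-sd}\prod_{i\notin F}e^{-sx_i}=ds^{q-1}e^{-\lambda s}.$$
This proves the first assertion.

Let $P_F$ be the probability that a uniform point of $\Delta_F$ is at most $rx$. The admissible $z$ have volume $P_F\mu^{q-1}/(q-1)!$. Integration gives $\mathbb P(I=F)=d\mu^{q-1}\lambda^{-q}P_F$. Thus
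$$\mathbb P(J=F,\ Y\le rx)=\mu^q\lambda^{n-q}P_F=\mu\lambda^n\,\frac{\mathbb P(I=F)}d.$$
If $q\ge2$ and $x(F)\le\mu$, then $P_F=\mathbb P(I=F)=0$. Summing over the sets $F$ of size at least $p$ gives (3.3). □

**Proposition 3.2.3.** *Let $x\in\Delta$.*

(a) *If $\max_i x_i<\mu$, then $\mathbb P(\#J\ge2,\ Y\le rx)\ge\lambda^{n-1}/150$.*

(b) *For every integer $p$ with $2\le p\le n$,*
$$\mathbb P(\#J\ge p,\ Y\le rx)\le\frac{24n}{rp}\,\lambda^{n-1}.$$

*Proof.* (a) The assumption forces $\#I\ge2$, so the probability equals $\mu\lambda^n\mathbb E[1/D]$. If $r\le8$, the inequality $D\le\lambda$ is enough.

Let $r>8$ and put $W(s)=\sum_i x_i\mathbf 1\{E_i<sx_i\}$. The function $\mathbb EW(s)=\sum_i x_i(1-e^{-sx_i})$ is concave and increases from $0$ to $1$. Choose $s_0$ with $\mathbb EW(s_0)=8\mu$. Then $\mathbb EW(2s_0)\le16\mu$. Also $\operatorname{Var}W(s_0)\le8\mu^2$, because every $x_i<\mu$. The inequalities of Chebyshev and Markov give
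$$\mathbb P(W(s_0)\le2\mu)\le\frac29,\qquad \mathbb P(W(2s_0)>64\mu)\le\frac14.$$
With probability greater than $1/2$ neither event occurs. In that case $|Z(2s_0)|\ge W(s_0)/2>\mu$, so $S<2s_0$ and $D\le W(S)\le64\mu$. Since $\lambda>7/8$, we obtain
$$\mu\lambda^n\mathbb E[1/D]\ge\lambda^n/128\ge\lambda^{n-1}/150.$$

(b) Let $U$ be the sum of the $p$ smallest $E_i$. If $\#I\ge p$ and $\lambda S\le2\#I$, then
$$\frac\lambda D=\frac{\lambda S}{\sum_{i\in I}E_i}\le\frac{2\#I}{\sum_{i\in I}E_i}\le\frac{2p}U.$$
Given $I$, the event $\lambda S\le2\#I$ has probability at least $1/2$, by Lemma 3.2.2 and Markov's inequality. As $D$ is a function of $I$, it follows that
$$\mathbb E\big[\mathbf 1\{\#I\ge p\}\,\lambda/D\big]\le4p\,\mathbb E[1/U].$$

By Rényi's representation [10], the successive gaps of the ordered sample $E_1,\dots,E_n$, starting from $0$, have the form $E'_j/(n-j+1)$, where the $E'_j$ are independent exponentials of mean $1$. Hence
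$$U=\sum_{j=1}^p\frac{p-j+1}{n-j+1}E'_j\ge\frac p{2n}\sum_{j=1}^{\lfloor p/2\rfloor+1}E'_j.$$
The reciprocal of the last sum has mean $1/\lfloor p/2\rfloor\le3/p$. So $\mathbb E[1/U]\le6n/p^2$, and (3.3) gives the result. □

## 4 Global optimization problem for IPH functions

### 4.1 The number of function evaluations

Let $Q_{\min}(n,r)$ be the least worst-case number of evaluations with which a randomized adaptive algorithm can $r$-approximate the minimum over $\Delta$ of every continuous IPH function. Define $Q_{\max}(n,r)$ in the same way.

**Theorem 4.1.1.** *For all $n\ge2$ and $1<r<n$, with absolute implied constants,*
$$Q_{\min}(n,r)=\Theta(n+b^{n-1}),\qquad Q_{\max}(n,r)=\Theta(b^{n-1}).$$

*Proof.* We begin with the upper bounds. Let $x$ be a minimizer. If some $x_i\ge\mu$, then $e_i\le rx$. Otherwise Proposition 3.2.3(a) applies. By (3.1), the least value of $f$ at the vertices and at $\lceil300b^{n-1}\rceil$ independent sparse samples is an $r$-approximation with probability at least $1-e^{-2}$. For the maximum, (3.1) and (3.2) show that $\lceil2b^{n-1}\rceil$ uniform samples suffice.

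For the lower bounds we use the standard argument with a hidden optimum. By homogeneity we may assume that all queries lie in $\Delta$. Suppose that a fixed function $f_0$ and a random function $f_c$ never have a common correct answer, and that $\mathbb P(f_c(y)\ne f_0(y))\le\theta$ for every $y\in\Delta$. The runs of an algorithm with $Q$ queries on $f_0$ and on $f_c$, with the same random choices, differ with probability at most $Q\theta$. Correctness then requires $Q\ge1/(3\theta)$.

Fix $r'\in(r,n)$ and put $\lambda'=1-1/r'$. For minimization, take $c$ in the relative interior of $\Delta$ and let
$$f_0(x)=r'|x|,\qquad f_c(x)=\min\Big\{r'|x|,\ \max_i\frac{x_i}{c_i}\Big\}.$$
Their minima are $r'$ and at most $1$, so they have no common correct answer. They differ at $y\in\Delta$ only if $y\le r'c$. For uniform $c$, (3.2) allows $\theta=(\lambda')^{n-1}$.

Alternatively, fix interior points $c^1,\dots,c^n$ with $c^i_i>1-1/(2r')$, and choose $c$ uniformly among them. The inequality $y\le r'c^i$ forces $y_i>1/2$, so it holds for at most one $i$. This allows $\theta=1/n$.

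For maximization, let
$$f_0(x)=\frac{|x|}{r'},\qquad f_c(x)=\max\Big\{\frac{|x|}{r'},\ \min_{i:\,c_i>0}\frac{x_i}{c_i}\Big\}.$$
Their maxima are $1/r'$ and at least $1$. They differ at $y\in\Delta$ only if $c\le r'y$.

Put $p=\max\{2,\lfloor n/r'\rfloor\}$, so that $n/(2r')\le p\le n$. Let $c$ be the point of a sparse sample with parameter $r'$, conditioned on $\#J\ge p$. This condition has probability at least $1/8$. Indeed, a binomial variable is at least the integer part of its mean with probability at least $1/2$, and $r'<n$ gives
$$\mathbb P(\#J\le1)\le(1-1/n)^n+(1-1/n)^{n-1}\le e^{-1}+\tfrac12<\tfrac78.$$
Proposition 3.2.3(b) now allows $\theta=384(\lambda')^{n-1}$. Letting $r'$ decrease to $r$ completes the proof. □

**Remark 4.1.2.** If $f$ is continuous, increasing and homogeneous of degree $\eta>0$, then $f^{1/\eta}$ is IPH. The theorem therefore holds for this class with $r^{1/\eta}$ in place of $r$, provided $1<r^{1/\eta}<n$.

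**Remark 4.1.3.** For maximization, no compact convex set $K\subset\mathbb R^n_+$ needs more than $O(b)$ times as many evaluations as the simplex. Discard the coordinates that vanish on $K$, and let $K'=\{y\ge0:y\le x\text{ for some }x\in K\}$. The maxima over $K$ and $K'$ agree, and $\mu x+\lambda K'\subseteq K'$ for $x\in K$. So $O(b^n)$ uniform samples from $K'$ suffice.

### 4.2 Reduction from circuit satisfiability

The functions $f_c$ are easy to optimize once their formulas are known. To obtain hardness for explicit functions we first construct suitable monotone Boolean circuits.

Let $\Omega$ be a finite alphabet. For $T\subseteq\Omega$, let $T^j$ be the set of words of length $j$ with letters in $T$. We shall represent assignments by words, so that a set $T$ of bounded size contains the letters of few admissible words. This plan goes back to the use of dispersers by Umans [13]. The words will be listed prefix by prefix, as in sequential decoding [14]. The conjunction over a perfect hash family in the next lemma is a device of Marx [8].

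**Lemma 4.2.1.** *Let $k,\ell\ge1$. Let $\mathcal A$ be a set of words of length at most $k$ which contains the empty word and is closed under taking prefixes, and let $\mathcal B\subseteq\mathcal A\cap\Omega^k$. Suppose we are given Boolean circuits deciding membership in $\mathcal B$ and in each $\mathcal A\cap\Omega^j$. In time polynomial in their sizes, $\#\Omega$, $k$ and $\ell$, one can construct a monotone circuit $G$, with constants allowed, such that for $T\subseteq\Omega$:*

1. *if $\mathcal B\cap T^k\ne\emptyset$, then $G(T)=1$;*
2. *if $\mathcal B\cap T^k=\emptyset$ and $\#(\mathcal A\cap T^j)\le\ell$ for all $j\le k$, then $G(T)=0$.*

*Proof.* Write each letter with $m$ bits, and choose a prime $\pi$ with $k^2\ell^2m<\pi\le2k^2\ell^2m$. For $\alpha\in\mathbb F_\pi$ and a word $u$ with bits $u_0,u_1,\dots$, put $g_\alpha(u)=\sum_i u_i\alpha^i$. Two distinct words of the same length have equal values for fewer than $km$ choices of $\alpha$. So, under the size assumption in statement 2, some $g_\alpha$ is injective on each of the sets $\mathcal A\cap T^j$.

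A *register* for words of length $j$ consists of a flag wire and two wires for each bit, one for each possible value. The *pattern* of $u$ sets the flag and the wires corresponding to the bits of $u$ to $1$, and all other wires to $0$. A register *holds* $u$ if it equals this pattern, and *covers* $u$ if it is coordinatewise at least this pattern. It is *empty* if all its wires are $0$.

A Boolean circuit $P$ on words gives a monotone circuit $P^+$ on registers, of comparable size. To obtain it, compute each gate together with its negation by De Morgan's laws, and take the conjunction of the output with the flag. Then $P^+$ equals $P(u)$ on a register holding $u$, and $0$ on an empty register. By monotonicity, it equals $1$ on any register covering a word $u$ with $P(u)=1$.

Fix $\alpha$. We build registers $R_{j,v}$ for $0\le j\le k$ and $v\in\mathbb F_\pi$. The register $R_{0,0}$ holds the empty word, and the other $R_{0,v}$ are empty. For $u\in\Omega^j$, let $P_{j,\omega,v',e}(u)$ assert that

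- $u\omega\in\mathcal A$,
- $g_\alpha(u\omega)=v'$, and
- wire $e$ equals $1$ in the pattern of $u\omega$.

Define wire $e$ of $R_{j+1,v'}$ to be
$$\bigvee_{v\in\mathbb F_\pi}\ \bigvee_{\omega\in\Omega}\Big([\omega\in T]\wedge P^+_{j,\omega,v',e}(R_{j,v})\Big).$$
Let $B$ be the circuit deciding $\mathcal B$. Put $G_\alpha=\bigvee_v B^+(R_{k,v})$ and $G=\bigwedge_\alpha G_\alpha$.

By induction on $j$, every $u\in\mathcal A\cap T^j$ is covered by $R_{j,g_\alpha(u)}$. This holds for every $\alpha$, which proves statement 1.

Now let $g_\alpha$ be injective on each $\mathcal A\cap T^j$. We claim that $R_{j,v}$ holds the word of $\mathcal A\cap T^j$ with value $v$ if there is one, and is empty otherwise. If this is true for $j$, then $R_{j+1,v'}$ is the coordinatewise disjunction of the patterns of the words in $\mathcal A\cap T^{j+1}$ with value $v'$. There is at most one such word, so the claim follows by induction. In particular $G_\alpha(T)=0$ when $\mathcal B\cap T^k=\emptyset$. This proves statement 2. □

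**Lemma 4.2.2.** *Let $\tau\ge k\ge1$ be integers, let $\varphi$ be a Boolean circuit with $N$ inputs, and let $\mathcal W\subseteq\Omega^k$ satisfy*
$$\#\mathcal W\ge10^6\,2^N\tau^k. \tag{4.1}$$
*Given one uniformly random word of $\mathcal W$, one can construct a monotone circuit $G$ without constants, in randomized time polynomial in $\#\Omega$, $k$ and the size of $\varphi$, such that with probability at least $0.98$:*

1. *if $\varphi$ is satisfiable, there is $w\in\mathcal W$ such that $G(T)=1$ whenever $w\in T^k$;*
2. *if $\varphi$ is unsatisfiable, then $G(T)=0$ whenever $\#T\le\tau$.*

*Proof.* By (4.1), $\tau<\#\Omega$. Put
$$M=\lceil\tau(1+2/k)\rceil+1,\qquad d=k\big\lceil\log(100k\,2^{\#\Omega}M^k)\big\rceil,\qquad \ell=(k+2)d.$$
These numbers are polynomially bounded. Since $\tau\ge k$, we have $M\le\tau(1+4/k)$, and so $M^k\le e^4\tau^k$.

Choose independent maps $h_j:\Omega^j\to\{0,\dots,M-1\}$, $j\in[k]$, as follows. Embed the binary encodings of the words in a field of characteristic $2$ with at least $M^2$ elements. Apply a uniformly random polynomial of degree less than $d$, read the result as a binary integer, and reduce it modulo $M$. The values of $h_j$ are $d$-wise independent, and each outcome has probability at most
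$$\frac1M+\frac1{M^2}\le\frac1{M-1}\le\frac k{(k+2)\tau}. \tag{4.2}$$
For $s\in\{0,\dots,M-1\}^k$, let $\mathcal A_s$ consist of the words $\omega_1\cdots\omega_j$, $0\le j\le k$, such that $h_i(\omega_1\cdots\omega_i)=s_i$ for all $i\le j$.

Choose $s$ so that the given random word lies in $\mathcal A_s$. Independently, choose a uniformly random affine map $L$ from the binary encodings of words of length $k$ to $\mathbb F_2^N$. Apply Lemma 4.2.1 to
$$\mathcal A=\mathcal A_s,\qquad \mathcal B=\{w\in\mathcal A_s\cap\Omega^k:\varphi(L(w))=1\}.$$
The resulting circuit vanishes at $\emptyset$. Take its disjunction with the conjunction of all inputs, which can change only the value at $T=\Omega$. The function is now nonconstant, so constants can be eliminated from the circuit. This is $G$.

*Suppose that $\varphi(a)=1$.* The sets $\mathcal W\cap\mathcal A_s$ partition $\mathcal W$ into at most $M^k$ classes. With probability at least $0.99$, the class of a uniform word has size at least
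$$\frac{\#\mathcal W}{100M^k}\ge\frac{10^4}{e^4}\,2^N\ge100\cdot2^N.$$
Given this, (2.1) shows that with probability at least $0.99$ some word $w$ of the class has $L(w)=a$. Then $w\in\mathcal W\cap\mathcal B$, and statement 1 follows.

*Suppose that $\varphi$ is unsatisfiable.* Then $\mathcal B$ is empty. It suffices to show that, with probability at least $0.99$,
$$\#(\mathcal A_s\cap T^j)\le\ell\quad\text{for all $s$, all $j\le k$ and all $T$ with }\#T\le\tau. \tag{4.3}$$
Fix $s$, $T$ and $j\ge1$. Condition on maps $h_1,\dots,h_{j-1}$ for which the bound holds at length $j-1$. The words of $\mathcal A_s\cap T^{j-1}$ have at most $\ell\tau$ extensions by a letter of $T$. Let $X$ count those on which $h_j$ equals $s_j$, so that $X=\#(\mathcal A_s\cap T^j)$.

By (4.2) and $d$-wise independence, $\mathbb E\binom Xd\le(kd)^d/d!$. If $X>\ell$, then $\binom Xd\ge((k+1)d)^d/d!$. Thus
$$\mathbb P(X>\ell)\le\Big(\frac k{k+1}\Big)^d\le2^{-d/k}\le\frac1{100k\,2^{\#\Omega}M^k}.$$
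A union bound over $s$, $T$ and the first length at which the bound fails proves (4.3). □

### 4.3 Words which describe points of the simplex

It remains to find sets $\mathcal W$ adapted to the simplex for which $\#\mathcal W/\tau^k$ is close to $b^n$. Let $\Omega=[n]\times[\sigma]$, viewed as $n$ columns of height $\sigma$. For $x\in\mathbb R^n_+$ put
$$T^\uparrow(x)=\{(i,j)\in\Omega:j\ge x_i\},\qquad T^\downarrow(x)=\{(i,j)\in\Omega:j\le x_i\}.$$
For minimization, a word will describe the vector formed by its lowest letters in the columns. For maximization we use the highest letters.

Below, $(k)_p=k(k-1)\cdots(k-p+1)$. We repeatedly use $\prod_i(1-t_i)\ge1-\sum_i t_i$ for $t_i\in[0,1]$.

**Proposition 4.3.1.** *In each of the following two cases there are integers $k\le\sigma\le2n^2b$ and $\tau\ge k$, and a set $\mathcal W\subseteq\Omega^k$, which have the stated properties and satisfy*
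$$\frac{\#\mathcal W}{\tau^k}\ge\frac{b^{n-2}}{100n^3}. \tag{4.4}$$

(a) *Every $w\in\mathcal W$ lies in $T^\uparrow(c)^k$ for some $c\in\sigma\Delta$, and $\#T^\uparrow(\sigma y/r)\le\tau$ for all $y\in\Delta$.*

(b) *Every $w\in\mathcal W$ lies in $T^\downarrow(c)^k$ for some $c\in\sigma\Delta$, and $\#T^\downarrow(r\sigma y)\le\tau$ for all $y\in\Delta$.*

*For rational $r$, the parameters can be computed, and a uniform word of $\mathcal W$ can be sampled within total variation distance $0.01$, in time polynomial in $n$, $b$ and the length of $r$.*

*Proof.* (a) Put
$$k=\lceil n(n-1)b\rceil,\qquad \sigma=2k,\qquad A=(n-1)\sigma,\qquad \tau=\lfloor A+\lambda\sigma\rfloor+n.$$
If $0\le x_i\le\sigma$, then at least $x_i-1$ letters of column $i$ lie outside $T^\uparrow(x)$. So $\#T^\uparrow(\sigma y/r)\le n\sigma-\mu\sigma+n$, and the integer part of this bound is $\tau$.

For each vector $c$ of positive integers with $|c|=\sigma$, include in $\mathcal W$ the words of length $k$ in which each letter $(i,c_i)$ occurs exactly once and every other letter $(i,j)$ has $j>c_i$. There are $A$ letters of the latter kind, and the word determines $c$. Hence
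$$\#\mathcal W=\binom{\sigma-1}{n-1}(k)_nA^{k-n}\ge\frac{\sigma^{n-1}k^nA^{k-n}}{4(n-1)!},$$
where we used $\sigma\ge k\ge n(n-1)$. Also
$$\Big(\frac\tau A\Big)^k\le\exp\Big(\frac{k\lambda}{n-1}+\frac{kn}{(n-1)\sigma}\Big)\le e^{n+2}.$$
Since $k/(n-1)\ge nb$ and $(n-1)!\le n^ne^{1-n}$, we obtain
$$\frac{\#\mathcal W}{\tau^k}\ge\frac{(nb)^ne^{-n-2}}{4\sigma(n-1)!}\ge\frac{b^n}{4e^3\sigma}\ge\frac{b^{n-1}}{161n^2}.$$
This implies (4.4).

(b) Put
$$p=\lfloor(n+1)\mu\rfloor,\qquad k=\lfloor pb\rfloor,\qquad \sigma=2kp,\qquad \tau=\lfloor r\sigma\rfloor.$$
Then $1\le p\le n$ and $p\le k\le nb$. The bound on $\#T^\downarrow(r\sigma y)$ follows from $\#T^\downarrow(x)\le|x|$.

Consider the nonnegative integer vectors $c$ with $|c|=\sigma$ and exactly $p$ nonzero coordinates. For each of them, include the words of length $k$ in which each letter $(i,c_i)$ with $c_i>0$ occurs exactly once and every other letter $(i,j)$ has $j<c_i$. Again the word determines $c$, so
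$$\#\mathcal W=\binom np\binom{\sigma-1}{p-1}(k)_p(\sigma-p)^{k-p}.$$
The choice of $\sigma$ gives $\binom{\sigma-1}{p-1}\ge\sigma^{p-1}/(2(p-1)!)$ and $(\sigma-p)^{k-p}\ge\sigma^{k-p}/2$. Therefore
$$\frac{\#\mathcal W}{\tau^k}\ge\frac1{8k}\binom np\binom kp\mu^k
=\frac{b^n}{8k}\left[\binom np\mu^p\lambda^{n-p}\right]\left[\binom kp\lambda^p\mu^{k-p}\right].$$
An integer $p$ is a mode of the binomial distribution with parameters $(K,\theta)$ whenever $(K+1)\theta-1\le p\le(K+1)\theta$. Our $p$ satisfies this for both $(n,\mu)$ and $(k,\lambda)$. So the two brackets are at least $1/(n+1)$ and $1/(k+1)$, and
$$\frac{\#\mathcal W}{\tau^k}\ge\frac{b^n}{8k(k+1)(n+1)}\ge\frac{b^{n-2}}{32n^3}.$$

In both cases every admissible $c$ has the same number of words. To sample a word, choose uniformly the vector $c$, the positions of the letters $(i,c_i)$, and the remaining letters. These choices can be made from polynomially many random bits with total error at most $0.01$. □

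### 4.4 Equivalence with circuit satisfiability

**Theorem 4.4.1.** *Let $r\in(1,n)$ be rational, and let $\varphi$ be a Boolean circuit with*
$$N\le(n-2)\log b-3\log n-27 \tag{4.5}$$
*inputs. In randomized time polynomial in $n$, $b$, the length of $r$ and the size of $\varphi$, one can construct min-max circuits $f_1,f_2$ in $n$ variables, positive on $\Delta$, such that with probability at least $0.9$:*

- *if $\varphi$ is satisfiable, then $\min_\Delta f_1\le1$ and $\max_\Delta f_2\ge1$;*
- *if $\varphi$ is unsatisfiable, then $\min_\Delta f_1>r$ and $\max_\Delta f_2<1/r$.*

*On this event, an $r$-approximation of either optimum decides whether $\varphi$ is satisfiable.*

*Proof.* Since $2^{27}>10^8$, inequalities (4.4) and (4.5) imply (4.1). Apply Lemma 4.2.2 to the two sets of Proposition 4.3.1, obtaining circuits $G_1$ and $G_2$. Including the sampling error, each construction fails with probability at most $0.03$. Assume that both succeed.

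In $G_1$, replace the input $(i,j)$ by $\sigma x_i/j$, each AND by a maximum, and each OR by a minimum. Call the result $f_1$. Induction over the gates gives
$$f_1(x)\le1\iff G_1(T^\uparrow(\sigma x))=1.$$
If $\varphi$ is satisfiable, the word supplied by Lemma 4.2.2 lies in $T^\uparrow(c)^k$ for some $c\in\sigma\Delta$. Then $f_1(c/\sigma)\le1$. If $\varphi$ is unsatisfiable, then $G_1(T^\uparrow(\sigma y/r))=0$ for every $y\in\Delta$. So $f_1(y)=rf_1(y/r)>r$.

In $G_2$, with its own value of $\sigma$, replace the input $(i,j)$ by $\sigma x_i/j$, each AND by a minimum, and each OR by a maximum. The result satisfies
$$f_2(x)\ge1\iff G_2(T^\downarrow(\sigma x))=1.$$
If $\varphi$ is satisfiable, then $f_2(c/\sigma)\ge1$ for some $c\in\sigma\Delta$. Otherwise $f_2(y)=f_2(ry)/r<1/r$ for every $y\in\Delta$.

The optima are attained, so the strict inequalities pass to them. Finally, replace each function by its maximum with $\max_i x_i/n$. On $\Delta$ this term is positive and less than $1/r$, so all the stated inequalities are preserved. □

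The next theorem shows that the number of inputs in (4.5) is matched up to an additive term $O(\log nb)$.

**Theorem 4.4.2.** *Given a min-max circuit $f$ in $n$ variables and a rational $r\in(1,n)$, a randomized polynomial time algorithm with an oracle for Circuit-SAT finds, with probability at least $0.99$, a point $y\in\Delta$ for which $f(y)$ is an $r$-approximation of the minimum. Every circuit sent to the oracle has at most*
$$N=\lceil(n-1)\log b\rceil+15$$
*inputs. The same holds for the maximum.*

*Proof.* Fix an optimal point $x$. For minimization we evaluate the vertices directly, which succeeds if some $x_i\ge\mu$. Otherwise a sparse sample satisfies $\#J\ge2$ and $Y\le rx$ with probability at least $\lambda^{n-1}/150$. For maximization we take $J=[n]$ and $Y$ uniform, and $x\le rY$ holds with probability $\lambda^{n-1}$.

Such a sample can be generated from at most $2n$ uniform numbers in $[0,1]$. Comparisons with $\mu$ determine $J$. The coordinates of $Y$ in $J$ are the lengths of the pieces into which $\#J-1$ further numbers divide $[0,1]$.

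Truncate all these numbers to $B$ binary digits. The set $J$ changes with probability at most $n2^{-B}$. If it does not change, the point stays in the same face and each coordinate moves by at most $2^{-B}$. Given $J$ with $\#J\ge2$, each coordinate in $J$ has density at most $n$. So truncation lowers the probability of the required domination by at most $2n^2 2^{-B}$. Take the least $B$ with $2^B\ge600n^2b^{n-1}$. We obtain a polynomial time sampler which uses $2nB$ random bits and succeeds with probability at least $\lambda^{n-1}/300$.

Choose a random affine map $\mathbb F_2^N\to\mathbb F_2^{2nB}$, and let $y_a$ be the sample generated from the image of $a$. By (2.1), all the $y_a$ fail with probability at most $300/2^{15}<0.01$.

The values $f(y_a)$ are rationals of polynomial length with a known common denominator. Comparing $f(y_a)$ with a given threshold is done by a Boolean circuit of polynomial size whose only input is $a$. Binary search with the oracle finds the best value. Fixing the bits of $a$ one at a time then finds a point where it is attained. For minimization we return the better of this point and the best vertex. The result follows from (3.1). □

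Recall that $2^\gamma$ is the optimal base for randomized Circuit-SAT (Definition 2.2.1).

**Corollary 4.4.3.** *Fix a rational $r>1$. Consider the numbers $\beta\ge1$ for which a randomized algorithm $r$-approximates the minimum over $\Delta$ of every min-max circuit in time $\beta^n$ times a polynomial in its size. Their infimum is*
$$\Big(\frac r{r-1}\Big)^{\gamma}.$$
*The same holds for the maximum.*

*Proof.* Dimensions $n\le r$ are handled by the observation after (3.1). Otherwise, use an algorithm with exponent $t>\gamma$ as the oracle in Theorem 4.4.2, repeating it to make its error small. This gives the base $b^t$.

Conversely, given $\varphi$ with $N$ inputs, take the least $n>r$ satisfying (4.5). Then $n=N/\log b+O_r(\log N)$. By Theorem 4.4.1, an algorithm with base $\beta$ decides $\varphi$ in time $2^{N\log\beta/\log b}$ times a polynomial. It is correct with probability at least $0.6$, which repetition raises to $2/3$. Hence $\log\beta\ge\gamma\log b$. □

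**Corollary 4.4.4.** *For min-max circuits, the following statements hold for both the minimum and the maximum over $\Delta$.*

1. *For every constant $C>0$ and all large $n$, the ratio $n/(C\log n)$ is attainable in randomized polynomial time.*
2. *If a ratio $o(n/\log n)$ is attainable in randomized polynomial time, then $\gamma=0$.*
3. *If the ratio $n^{1-\varepsilon}$ is so attainable for some fixed $\varepsilon\in(0,1)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* For statement 1, take $r=\lfloor n/(C\log n)\rfloor$. Then $b^{n-1}\le e^{n/(r-1)}=n^{O(C)}$, so exhaustive search answers the oracle questions of Theorem 4.4.2 in polynomial time.

For the other two statements, note that $1/r\le\log b\le1$ when $r\ge2$. For statement 2, fix a positive integer $K$ and take
$$n=\lceil2^{N/K}\rceil,\qquad r=\frac n{(K+4)\lceil\log n\rceil}.$$
For large $N$, condition (4.5) holds and the assumed algorithm achieves the ratio $r$. So Circuit-SAT is solved in time $2^{O(N/K)}$ times a polynomial, with the constant in the exponent independent of $K$. Thus $\gamma=0$.

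For statement 3, take $n=\lceil N^{2/\varepsilon}\rceil$ and $r=\lceil n^{1-\varepsilon}\rceil$. Condition (4.5) holds for large $N$, and the whole reduction takes polynomial time. □

## 5 Conclusion

The quantity $(r/(r-1))^{n-1}$ governs the approximate optimization of continuous IPH functions on the unit simplex for $1<r<n$. Together with an additive term $n$ for minimization, it gives the randomized number of evaluations up to an absolute constant.

For fixed rational $r$, a complete description of the function by a min-max circuit allows a smaller exponential base precisely when randomized Circuit-SAT admits a base below $2$. In this sense the NP-hardness theorem of [12] extends to a two-sided quantitative statement.

Unlike the reduction in [12], ours are randomized, and the circuits they produce have unbounded depth. We have not shown that the same base arises under deterministic reductions, or for explicitly listed maxima of min-functions.
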